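# The Price of Forgetting: Sharp Thresholds for Decay-Based Clustering on Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to cluster a changing graph is to add up its past snapshots with decaying weights and pass the sum to a spectral method or a graph convolutional network (GCN). We determine how much this loses and which weights lose the least. Our setting is a slowly changing stochastic block model with any number of clusters and cluster-dependent turnover. We find the exact detection threshold of every linear recurrent layer followed by a GCN. On the scale where the threshold predicted for the full history is $1$, the best threshold for a single weighting of the past is exactly $4/3$. It is approached by a delayed $\operatorname{sech}^2$ pulse, and every decreasing weighting stays strictly above it. Spectral clustering matches the best GCN. For two symmetric clusters with frequent interactions, no algorithm that reads the weighted sum with arbitrarily small noise does better. With $m$ weightings, the best threshold is $1+\Theta(m^{-6/5})$. Thus no finite matrix of decay rates lets a GCN reach the threshold of the full history.

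***Keywords***: Dynamic Graphs, Community Detection, Decay Rates, Phase Transitions, GNN

## 1 Introduction

When the members of a network move between communities, old edges are both useful and misleading. Most nodes are still where they were, so their old edges reduce noise. The old edges of a node that has moved point to the wrong community. A common compromise is to weight each edge by its age and cluster the resulting weighted graph.

Yao and Joe-Wong (2021) turn this compromise into an architecture. A linear recurrent layer decays the adjacency matrix, and a GCN then classifies the nodes. Their RNNGCN uses one decay rate. Their TRNNGCN uses a matrix of rates, because clusters can differ in turnover. They ask which rates are optimal, and they report that GCNs and spectral clustering favor similar ones.

The available answers come from minimizing upper bounds on a spectral norm. Such bounds cannot show that one weighting is better than another. They also leave a more basic question open. The recurrent layer compresses the history before any clustering takes place. Can a well-tuned layer, followed by a strong enough network, detect every community structure that is visible in the history?

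We show that it cannot, and we compute the loss. The main idea is to track what a network knows about a node's *whole membership history*. Near the threshold, one graph convolution acts on this knowledge by a positive linear map, whose norm depends explicitly on the recurrent layer. Choosing the best layer then becomes a variational problem. Our contributions are as follows.

- We find the **exact detection threshold of every linear recurrent layer**, for GCNs of any fixed depth and width, any number of clusters, and any turnover rates (Theorem 1).
- We show that **the best single weighting loses exactly a factor $4/3$**, and we identify its shape. Spectral clustering reaches the same threshold without labels (Theorems 2 and 3).
- We prove that this loss is **information-theoretic** for two symmetric clusters with frequent interactions (Theorem 4).
- We show that **a recurrent layer of width $m$ loses a factor $1+\Theta(m^{-6/5})$** at best (Theorem 5).

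## 2 Related Work

**Decay-based clustering.** Exponential smoothing of graphs is used by Chi et al. (2009), and Xu, Kliger, and Hero (2014) choose its rate adaptively. Pensky and Zhang (2019), Keriven and Vaiter (2020), and Lin and Lei (2024) prove error bounds for smoothed spectral methods, up to unspecified constants. Keriven and Vaiter obtain a square-root rule for the decay rate, which Yao and Joe-Wong (2021) adapt to each cluster. Both papers observe that the rate minimizing the spectral error is not the best rate for clustering. Corollary 1 proves such a discrepancy.

**Thresholds with the full history.** Ghasemian et al. (2016) predict the detection threshold of the dynamic block model, and Dall'Amico, Couillet, and Tremblay (2020) extend the prediction to finite horizons. Yang, Lin, and Sen (2024) study the information limits of multi-view and dynamic models. Yang, Sen, and Lu (2026) prove a sharp spectral threshold for correlated spiked Wigner matrices and give conditions under which it is information-theoretic. These works keep every view. We study what survives when the views are merged, and we optimize over the ways of merging them. Gao and Ribeiro (2022) study the expressive power of architectures that process time first, but not their statistical limits.

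**Tools.** Theorem 2 is a transition of the kind found by Baik, Ben Arous, and Péché (2005). Lemma 1 is a state evolution statement in the sense of Bayati and Montanari (2011). Wang, Zhong, and Fan (2024) prove one for a single sparse matrix. We need several dependent matrices and give a leave-one-out proof; see Bao, Han, and Xu (2023) for that method. Using state evolution to bound a whole class of algorithms is due to Celentano, Montanari, and Wu (2020). The extremal problem behind Theorem 3 is Keller's (1961), and we use the Riccati substitution of Benguria and Loss (2000). Theorem 4 uses pinning (Montanari 2008; Raghavendra and Tan 2012), the idea of channel universality (Krzakala, Xu, and Zdeborová 2016), and a special case of an inequality of Newman (1975).

## 3 Model

### 3.1 Dynamic Stochastic Block Model

There are $n$ nodes and $K\ge2$ clusters. We index time by age $s$, so $s=0$ is the present. The membership histories $\omega_i=(\sigma_i(s))_s$ are independent stationary Markov chains. A node leaves cluster $k$ at rate $\varepsilon_k>0$ and joins a uniformly chosen other cluster.

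This chain is reversible, with stationary law $\pi_k\propto1/\varepsilon_k$. Its relaxation rates $\gamma_1\le\dots\le\gamma_{K-1}$ are the roots of the derivative of $\prod_k\big(x-\frac{K}{K-1}\varepsilon_k\big)$. **We choose the unit of time so that $\gamma_1=1$.**

Let $c_1$ be the largest eigenvalue of $\operatorname{diag}(\pi)-\pi\pi^T$, and let $\xi_i(s)=(e_{\sigma_i(s)}-\pi)/\sqrt{c_1}$ be the centered membership vector. We drop the index $i$ for a generic node. Appendix A shows that, in suitable orthonormal coordinates,

$$\mathbb E\,\xi^j(s)\xi^{j'}(t)=\mathbf 1\{j=j'\}\,\gamma_j^{-1}e^{-\gamma_j|s-t|},\qquad 1\le j,j'\le K-1. \tag{1}$$

We observe a snapshot $A_s$ at each age $s\in\{0,h,2h,\dots\}$. Given the histories, all edges are independent, and

$$\mathbb P\big(A_s(i,j)=1\big)=\alpha\big(1+\beta\,\xi_i(s)\cdot\xi_j(s)\big),\qquad \beta>0. \tag{2}$$

With equal turnover this is the usual planted partition model. With unequal turnover the clusters differ in size, and (2) includes the row and column terms that equalize their expected degrees. Without these terms, degrees alone would reveal the clusters.

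Let $D=n\alpha/h$, the mean number of edges that a node forms per unit time. As $n\to\infty$ we assume

$$h\to0,\qquad \alpha\to0,\qquad D\ge\log^4n,\qquad D\beta^2\to R\in(0,\infty).$$

This allows $\alpha\asymp h\asymp(\log n)/n$, the sparsity and turnover considered by Yao and Joe-Wong. It also allows snapshots of bounded mean degree. We call $R$ the signal-to-noise ratio. With equal turnover, the threshold of Ghasemian et al. (2016) reads $n\alpha\beta^2=\tanh h$, which becomes $R=1$.

### 3.2 Decay Layers and Networks

A *curve* is a piecewise continuous function $w:[0,\infty)\to\mathbb R$ with $|w(s)|\le Ce^{-cs}$ for some $c,C>0$. We set $w(s)=0$ for $s<0$.

**Definition 1 (Decay layer).** A layer of width $m$ consists of curves $w_1,\dots,w_m$. It outputs the centered matrices

$$M_a(i,j)=D^{-1/2}\sum_s w_a(s)\big(A_s(i,j)-\alpha\big)\quad(i\ne j),\qquad M_a(i,i)=0.$$

Only the span of the curves will matter, so we take them orthonormal in $L^2$. We write $\Pi(s,t)=\sum_aw_a(s)w_a(t)$ for the projection onto their span.

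**Definition 2 (Network).** Each node has an input $x_i$, which equals $\sigma_i(0)$ with probability $\delta$, independently, and is blank otherwise. A network performs finitely many steps

$$u_l(i)=\phi_l\big(x_i,y_1(i),\dots,y_{l-1}(i)\big),\qquad y_l=M_{a(l)}u_l .$$

It then outputs a probability vector $\psi_i=\psi(x_i,y_1(i),y_2(i),\dots)$ on the clusters. The maps $\phi_l$ and $\psi$ are Lipschitz. The network may depend on the model and on $\delta$, but not on $n$.

This includes GCNs of any fixed depth and width with skip connections. After centering, the propagation rule of RNNGCN has $m=1$. A decay matrix $\Lambda$ produces

$$\sum_{j,k}\operatorname{diag}(\hat\Theta_j)\,\hat A^{jk}\operatorname{diag}(\hat\Theta_k),$$

where $\hat A^{jk}$ decays at rate $\Lambda_{jk}$ and $\hat\Theta_j$ holds the estimated memberships in cluster $j$. With soft memberships and bounded features, the centered propagation rule of TRNNGCN therefore has $m\le K^2$. We do not allow separate trainable parameters for each node.

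**Definition 3 (Advantage).** The advantage of an output is

$$\mathsf{adv}=\frac1n\sum_i\frac{\psi_i(\sigma_i(0))}{\pi_{\sigma_i(0)}}-1 .$$

Every guess that ignores the data has mean advantage zero.

## 4 The Threshold of a Decay Layer

For a kernel $F$ on $\mathbb R^2$, let

$$\mathcal N(F)=\frac14\iint F^2+(\partial_sF)^2+(\partial_tF)^2+(\partial_s\partial_tF)^2 .$$

Define

$$\kappa(\Pi)=\sup_{F\succeq0}\frac{\iint\Pi(s,t)F(s,t)^2\,ds\,dt}{\mathcal N(F)},\qquad R_c(\Pi)=\frac1{\kappa(\Pi)}. \tag{3}$$

The supremum is over nonzero positive semidefinite kernels with $\mathcal N(F)<\infty$.

**Theorem 1 (Detection Threshold).** *Fix any decay layer.*

1. *If $R<R_c(\Pi)$, there is a constant $C$ such that, for every $\delta>0$, every network has $\limsup_n\mathbb E\,\mathsf{adv}\le C\sqrt\delta$.*
2. *If $R>R_c(\Pi)$, there is a constant $c>0$ such that, for every $\delta>0$, some network has $\liminf_n\mathbb E\,\mathsf{adv}\ge c$.*

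The constant $C$ does not depend on depth, width, or Lipschitz constants. Below $R_c$, no network can amplify a small labeled set into a fixed advantage. Above $R_c$, any positive labeled fraction suffices.

The turnover rates enter only through the normalization of $R$ and the unit of time. Thus the time scale that matters for detection is the slowest relaxation time of the whole membership chain. For two clusters it is $1/(\varepsilon_1+\varepsilon_2)$.

All proofs are in the appendix.

## 5 Clustering with One Decay Curve

### 5.1 Spectral Clustering Matches the Best GCN

Let $m=1$, and write $M$ for the decayed matrix. By Lemma 2, formula (3) reduces to

$$R_c(w)=\mu^{-2},\qquad \mu=\max\Big\{\Big|\int wu^2\Big|:\ \tfrac12\int_{\mathbb R}(u^2+u'^2)=1\Big\}. \tag{4}$$

For $w\ge0$, the Perron–Frobenius theorem gives a unique positive maximizer $u$. Define the *overlap* of a unit vector as the squared norm of its projection onto the span of the vectors $(\xi^j_i(0))_{i\le n}$, $j<K$.

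**Theorem 2 (Spectral Clustering).** *Let $w\ge0$. The following limits hold in probability.*

1. *If $R\le R_c(w)$, the largest overlap of any eigenvector of $M$ tends to $0$.*
2. *If $R>R_c(w)$, the overlap of the top eigenvector $v$ tends to $(1-R_c/R)\,u(0)^2>0$.*

*In the second case, if $K=2$, the empirical law of $(\omega_i,\sqrt n\,v_i)$ converges, for a suitable sign of $v$, to the law of*

$$\Big(\omega,\ \sqrt{1-R_c/R}\;X+\sqrt{R_c/R}\;Z\Big),\qquad X=\mu^{-1}\!\int w(s)u(s)\xi^1(s)\,ds,$$

*where $Z$ is an independent standard Gaussian.*

### 5.2 The Optimal Curve

**Theorem 3 (Optimal Decay Curve).**

1. *Every curve has $R_c(w)>4/3$, and $\inf_wR_c(w)=4/3$. The infimum is approached by $w(s)\propto\operatorname{sech}^2(s-L)$ as $L\to\infty$.*
2. *Any sequence of nonnegative curves with $R_c\to4/3$ converges in $L^2$, after translation, to $\frac{\sqrt3}2\operatorname{sech}^2$. Hence the infimum over nonincreasing curves exceeds $4/3$.*
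3. *Exponential decay $w(s)\propto e^{-\lambda s}$ has*
$$R_c=\frac{j_{\nu-1}^4}{16\nu^3},\qquad \nu=\frac2\lambda,$$
*where $j_{\nu-1}$ is the first positive zero of the Bessel function $J_{\nu-1}$.*

Numerically, the last expression has minimum about $1.61$, near $\lambda=0.6$.

The delay has a simple explanation. A past moment has informative snapshots on both sides, whereas the present has them on one side only. When the signal is barely sufficient, it is best to detect the clusters of the past and carry them forward. The cost of the delay is the factor $u(0)^2$ in Theorem 2.

### 5.3 A Limit for All Algorithms

Exact real entries of $M$ can encode the age of every edge in their digits. A bound for all algorithms must therefore limit their precision. We add independent standard Gaussian noise $Z_{ij}$ at a fixed relative level $\eta>0$, which may be arbitrarily small.

**Theorem 4 (Information-Theoretic Threshold).** *Let $K=2$, $\varepsilon_1=\varepsilon_2$, and $D/n\to\infty$. Let $w$ be any curve and suppose $R\le R_c(|w|)$. There is a constant $C$ such that, for every $\delta>0$, every estimator based on the inputs $x_i$ and the entries*

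$$\sqrt n\,M(i,j)+\eta Z_{ij},\qquad i<j,$$

*has $\limsup_n\mathbb E\,\mathsf{adv}\le C\sqrt\delta$.*

In this setting, when $1<R\le4/3$, no algorithm detects the clusters from any one decayed matrix. Yet Theorems 1 and 5 show that they can be detected from the history.

### 5.4 The Decay Rate at Strong Signal

**Corollary 1 (Optimal Exponential Rate).** *Let $K=2$, $\varepsilon_1=\varepsilon_2$, and $w(s)\propto e^{-\lambda s}$. Let $\mathcal E$ be the limiting fraction of nodes misclassified by the signs of the top eigenvector, up to a global flip. As $R\to\infty$ with $1\ll\lambda\ll R$,*

$$\mathcal E=(1+o(1))\frac{\log2}{2\lambda}+e^{-(1+o(1))R/\lambda}.$$

*The best rate in this range is $\lambda\sim R/\log R$, which gives $\mathcal E\sim\frac{\log2}{2}\cdot\frac{\log R}{R}$.*

In our units, the square-root rule with its dependence on the contrast $\beta$ restored is $\lambda\asymp\sqrt R$. It gives the polynomially larger error $\mathcal E\asymp R^{-1/2}$.

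## 6 Decay Matrices and Wider RNNs

Let $R_m$ be the infimum of $R_c(\Pi)$ over layers of width at most $m$. Theorem 3 says that $R_1=4/3$.

**Theorem 5 (Width and Threshold).** *There are absolute constants $c,C>0$ such that, for all $m\ge1$,*

$$1+c\,m^{-6/5}\le R_m\le1+C\,m^{-6/5}.$$

In particular, every decay matrix has threshold at least $1+cK^{-12/5}$, however its entries are tuned.

The exponent balances two losses. Remembering a period of length $L$ costs $L^{-2}$. Resolving only frequencies up to $\Omega$ within that period costs $\Omega^{-3}$. A layer of width $m$ can afford $L\Omega\approx m$, and the two costs agree at $L=m^{3/5}$. The lower bound shows that no other choice of curves improves this order.

## 7 Conclusion

We found the exact detection threshold of linear decay followed by a GCN. One curve costs a factor $4/3$ at best, and $m$ curves cost $1+\Theta(m^{-6/5})$. For one nonnegative curve, spectral clustering is already optimal among these networks. The threshold is therefore set by the recurrent layer, and a larger GCN cannot lower it.

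Our converse for arbitrary algorithms covers one curve, two symmetric clusters, and $D\gg n$. In the other cases the converse applies to networks of fixed size. It remains open whether (3) is information-theoretic for two symmetric clusters when $m\ge2$, and what replaces it when $D$ is bounded.

## References

Aronszajn, N. 1950. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68.

Baik, J.; Ben Arous, G.; and Péché, S. 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Bao, Z.; Han, Q.; and Xu, X. 2023. A leave-one-out approach to approximate message passing. arXiv:2312.05911.

Bayati, M.; and Montanari, A. 2011. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57.

Benguria, R.; and Loss, M. 2000. A simple proof of a theorem of Laptev and Weidl. *Math. Res. Lett.* 7.

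Celentano, M.; Montanari, A.; and Wu, Y. 2020. The estimation error of general first order methods. *COLT*.

Chi, Y.; Song, X.; Zhou, D.; Hino, K.; and Tseng, B. 2009. On evolutionary spectral clustering. *ACM TKDD* 3.

Dall'Amico, L.; Couillet, R.; and Tremblay, N. 2020. Community detection in sparse time-evolving graphs with a dynamical Bethe-Hessian. arXiv:2006.04510.

Gao, J.; and Ribeiro, B. 2022. On the equivalence between temporal and static graph representations for observational predictions. arXiv:2103.07016.

Ghasemian, A.; Zhang, P.; Clauset, A.; Moore, C.; and Peel, L. 2016. Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys. Rev. X* 6.

Keller, J. B. 1961. Lower bounds and isoperimetric inequalities for eigenvalues of the Schrödinger equation. *J. Math. Phys.* 2.

Keriven, N.; and Vaiter, S. 2020. Sparse and smooth: improved guarantees for spectral clustering in the dynamic stochastic block model. arXiv:2002.02892.

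Krzakala, F.; Xu, J.; and Zdeborová, L. 2016. Mutual information in rank-one matrix estimation. *IEEE ITW*.

Latała, R.; van Handel, R.; and Youssef, P. 2018. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* 214.

Lin, K. Z.; and Lei, J. 2024. Dynamic clustering for heterophilic stochastic block models with time-varying node memberships. arXiv:2403.05654.

Montanari, A. 2008. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

Newman, C. M. 1975. Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Comm. Math. Phys.* 41.

Pensky, M.; and Zhang, T. 2019. Spectral clustering in the dynamic stochastic block model. *Electron. J. Stat.* 13.

Raghavendra, P.; and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Wang, T.; Zhong, X.; and Fan, Z. 2024. Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.* 34.

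Xu, K. S.; Kliger, M.; and Hero, A. O. 2014. Adaptive evolutionary clustering. *Data Min. Knowl. Discov.* 28.

Yang, X.; Lin, B.; and Sen, S. 2024. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. arXiv:2401.08167.

Yang, X.; Sen, S.; and Lu, Y. M. 2026. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

Yao, Y.; and Joe-Wong, C. 2021. Interpretable clustering on dynamic graphs with recurrent graph neural networks. *AAAI*. arXiv:2012.08740.

## Appendix A: Preliminaries

Constants $c,C$ may change from line to line. We extend the stationary histories to all $s\in\mathbb R$.

### The membership chain

Put $\varepsilon_k'=K\varepsilon_k/(K-1)$ and $p(x)=\prod_k(x-\varepsilon'_k)$. Minus the generator is $\operatorname{diag}(\varepsilon')-\varepsilon'\mathbf 1^T/K$. By the matrix determinant lemma, its characteristic polynomial is $xp'(x)/K$.

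Let $v_j\perp\mathbf 1$ be orthonormal eigenvectors of $\operatorname{diag}(\pi)-\pi\pi^T$, with eigenvalues $c_1\ge\dots\ge c_{K-1}>0$. The functions

$$f_j(k)=v_j(k)-\pi\cdot v_j=c_jv_j(k)/\pi_k$$

are uncorrelated under $\pi$ and have variances $c_j$. The generator sends $f_j$ to $-\varepsilon'_kv_j(k)$. Since $\pi_k\varepsilon_k'$ does not depend on $k$, $f_j$ is an eigenfunction with rate $\gamma_j\propto1/c_j$. Taking $\xi^j=f_j(\sigma)/\sqrt{c_1}$ gives (1).

### Signal and noise

Write $M_a=S_a+W_a$, where $S_a$ is the conditional mean given the histories. Convergence of Riemann sums gives

$$|S_a(i,j)|\le C/n,\qquad nS_a(i,j)-\sqrt R\int w_a\,\xi_i\cdot\xi_j\to0\ \text{ in }L^2\quad(i\ne j). \tag{5}$$

Given the histories, the vectors $(W_a(i,j))_{a\le m}$, $i<j$, are independent and centered. Uniformly in the histories,

$$n\,\mathbb E\,W_a(i,j)W_b(i,j)\to\mathbf 1\{a=b\},\qquad n\,\mathbb E|W_a(i,j)|^p\to0\quad(p>2). \tag{6}$$

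The second limit follows from Rosenthal's inequality and $D\to\infty$.

We use the following bound (Latała, van Handel, and Youssef 2018, Remark 4.12). Suppose a symmetric matrix $W$ has independent centered entries bounded by $\sigma_*$, and the variances in each row sum to at most $\sigma^2$. Then, for $0<\epsilon\le1$ and $t>0$,

$$\mathbb P\big(\|W\|\ge2(1+\epsilon)\sigma+t\big)\le n\exp(-c_\epsilon t^2/\sigma_*^2).$$

For any fixed $q$, Bernstein's inequality and $D\ge\log^4n$ bound our entries by $C_q/\log n$ outside an event of probability $n^{-q}$. Truncating and recentering gives

$$\|W_a\|\le2+o_P(1),\qquad \mathbb E\|M_a\|^p=O(1)\ \text{ for every }p. \tag{7}$$

Let $\mathcal L_j$ be the closed span in $L^2$ of the variables $\xi^j(s)$, and let $\mathcal L=\bigoplus_j\mathcal L_j$. For a square-integrable random variable $X$, define

$$T_aX=\int w_a(s)\,\xi(s)\cdot\mathbb E[\xi(s)X]\,ds .$$

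The operator $T_a$ is self-adjoint and trace class. It preserves each $\mathcal L_j$, vanishes on $\mathcal L^\perp$, and takes values in bounded functions of $\omega$.

### The limit of a network

Convergence of empirical laws means convergence in probability of node averages, for test functions that are measurable in $(\omega_i,x_i)$, continuous in $y(i)$, and bounded by a polynomial in $y(i)$.

**Lemma 1 (State Evolution).** *Suppose the maps $\phi_l$ are bounded at $y=0$ and have bounded first and second derivatives in $y$. The input $x_i$ may be any bounded function of $\omega_i$ and an independent coin. Then the empirical law of $(\omega_i,x_i,y_1(i),y_2(i),\dots)$ converges to the law of $(\omega,x,Y_1,Y_2,\dots)$, where*

$$U_l=\phi_l(x,Y_{<l}),\qquad G_l=\sqrt R\,T_{a(l)}U_l+Z_l,\qquad Y_l=G_l+\sum_{r<l,\ a(r)=a(l)}b_{lr}U_r .$$

*The vector $Z$ is centered Gaussian and independent of $(\omega,x)$, with $\mathbb EZ_lZ_r=\mathbf 1\{a(l)=a(r)\}\,\mathbb EU_lU_r$. The constants $b_{lr}$ solve*

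$$\mathbb E\,U_rY_l=\mathbb E\,Y_rU_l\qquad(r<l,\ a(r)=a(l)). \tag{8}$$

*If the network uses $W_a$ in place of $M_a$, the same holds with $G_l=Z_l$.*

*Proof.* Delete nodes $1$ and $2$, and mark the network run on the remaining nodes by $\circ$. For $i\in\{1,2\}$, let $\rho_{a,i}$ be row $i$ of $M_a$, restricted to those nodes. Put $g_l(i)=\rho_{a(l),i}^Tu_l^\circ$. Restoring the two nodes adds the perturbation

$$e_r=\sum_{i\le2}\rho_{a(r),i}\,u_r(i)$$

to $y_r$.

*Moments.* On the remaining nodes, $\|u_l-u_l^\circ\|_2$ is at most $\sum_{r<l,\,i\le2}|u_r(i)|$ times a polynomial in the norms $\|M_a\|$. For $p\ge2$, Rosenthal's inequality and (5)–(6) give

$$\mathbb E|g_l(i)|^p\le\frac Cn\sum_j\mathbb E|u_l^\circ(j)|^p.$$

Using (7) and induction on $l$, applied also to the smaller network, all moments of $u_l(i)$ and $y_l(i)$ are bounded.

*Linear response.* Let $J$ be the Jacobian of some $u_l^\circ$ or $y_l^\circ$ with respect to a perturbation of $y_r^\circ$. It has norm $O_P(1)$ and, given the histories, is independent of the deleted rows.

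The signal part of a row has norm $O(n^{-1/2})$. For its noise part $\bar\rho$, (6) bounds the conditional mean of $\|J\bar\rho\|_4^4$ by $o(1)\|J\|^4$. It also bounds the conditional variance of a quadratic form in two such rows by $o(1)\|J\|^2$. Hence

$$\|J\rho_{a,i}\|_4=o_P(1),\qquad \rho_{a,i}^TJ\rho_{b,i'}=\mathbf 1\{a=b,\ i=i'\}\frac{\operatorname{tr}J}n+o_P(1).$$

We have $|\phi(y+\ell+d)-\phi(y)-\nabla\phi(y)\ell|\le C(|d|+|\ell|^2)$. Apply this at each step, with $\ell$ the linear response and $d$ the error so far. Writing $J_{lr}$ for the Jacobian of $u_l^\circ$, we get

$$\Big\|u_l-u_l^\circ-\sum_{r<l}J_{lr}e_r\Big\|_2=o_P(1).$$

Since $M_a(1,2)=o_P(1)$, it follows that

$$y_l(i)=g_l(i)+\sum_{r<l,\ a(r)=a(l)}\hat b_{lr}u_r(i)+o_P(1),\qquad \hat b_{lr}=\frac{\operatorname{tr}J_{lr}}n. \tag{9}$$

*Induction.* Assume the lemma before step $l$, together with (9) with constant coefficients at those steps. Then the empirical inner products of $u^\circ_1,\dots,u_l^\circ$, with each other and with each $\xi^j(s)$, converge.

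Condition on all histories, all inputs, and the smaller network. By (5), (6), and Lyapunov's central limit theorem, $g_{\le l}(1)$ and $g_{\le l}(2)$ converge to two independent copies of $G_{\le l}$. This holds jointly with $(\omega_i,x_i)_{i\le2}$, and the limit is independent of any subsequential limit of the tight coefficients $\hat b_{lr}$.

It remains to identify the coefficients. Each Jacobian is a sum of products of the matrices $M_a$ and bounded diagonal matrices. Restoring the two nodes changes each factor by $O_P(1)$ in Frobenius norm. Thus $\hat b$ is within $o_P(1)$ of the corresponding normalized traces $\tilde b$ of the full network, which are invariant under permutations of the nodes.

If $a(r)=a(l)$, symmetry of $M_{a(l)}$ gives $u_r^Ty_l=y_r^Tu_l$. By exchangeability, for bounded continuous $f$,

$$\mathbb E\big[f(\tilde b)\big(u_r(1)y_l(1)-y_r(1)u_l(1)\big)\big]=0 .$$

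So every subsequential limit of $\hat b$ solves (8) almost surely. Two solutions differ by a null vector of the Gram matrix of the $U_r$, and therefore define the same $Y_l$. We may thus replace $\hat b$ in (9) by a fixed solution.

Nodes $1$ and $2$ now converge to independent copies of the stated law. Exchangeability and the moment bounds give convergence of the empirical law. The proof for $W_a$ is identical. ∎

### The variational formula

On symmetric Hilbert–Schmidt operators on $\mathcal L$, define

$$\Phi(Q)=\sum_aT_aQT_a .$$

**Lemma 2.** *We have $\|\Phi\|=\kappa(\Pi)>0$, and the supremum in (3) is attained. There is $Q_*\succeq0$ with*

$$\|Q_*\|_{HS}=1,\qquad \Phi(Q_*)=\kappa Q_*,\qquad \langle\xi^1(0),Q_*\xi^1(0)\rangle>0.$$

*For $m=1$, we have $\|T_1\|=\mu$ and $\kappa=\mu^2$.*

*Proof.* By (1), the map $X\mapsto u(s)=\mathbb E[\xi^j(s)X]$ identifies $\mathcal L_j$ with the reproducing kernel space of $\gamma_j^{-1}e^{-\gamma_j|s-t|}$. This is $H^1(\mathbb R)$ with squared norm $\frac12\int(u'^2+\gamma_j^2u^2)$. Under this map $\langle X,T_aX\rangle=\int w_au^2$. The norm is smallest for $j=1$, which gives $\|T_1\|=\mu$.

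The map $\Phi$ is nonzero, compact, self-adjoint, and preserves positivity. Splitting $Q$ into positive and negative parts gives $|\langle Q,\Phi Q\rangle|\le\langle|Q|,\Phi|Q|\rangle$. So $\|\Phi\|$ is an eigenvalue with a positive semidefinite eigenvector. One of its diagonal blocks is nonzero and is again such an eigenvector.

An operator $Q$ on $\mathcal L_j$ corresponds to the kernel $F(s,t)=\langle\xi^j(s),Q\xi^j(t)\rangle$. We have

$$\langle Q,\Phi Q\rangle=\iint\Pi F^2,\qquad \|Q\|_{HS}^2\ge\mathcal N(F),$$

with equality for $j=1$. Every kernel in (3) arises from an operator on $\mathcal L_1$. Hence $\|\Phi\|=\kappa$, and we may take $Q_*$ supported on $\mathcal L_1$. For $m=1$, also $\|\Phi\|=\|T_1\|^2$.

If $Q_*X=0$, then $\sum_a\langle T_aX,Q_*T_aX\rangle=0$. So the kernel of $Q_*$, and hence its closed range, is invariant under every $T_a$. Since $\kappa>0$, this range contains an eigenfunction of some $T_a$ with eigenvalue $\lambda\ne0$. The corresponding $u$ solves $-u''+u=(2/\lambda)w_au$ and equals $u(0)e^s$ for $s\le0$.

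If $Q_*\xi^1(0)=0$, then $u(0)=0$. Uniqueness for the differential equation would force $u\equiv0$, a contradiction. ∎

## Appendix B: Proof of Theorem 1

### Below the threshold

We need an estimate that does not depend on dimension. Let $X$ and $H$ be centered functions of $\omega$, with $H\in\mathbb R^d$ and $|H|^2\le\epsilon\le1$. For an independent standard Gaussian vector $Z$,

$$\mathbb E\big[\mathbb E[X\mid H+Z]^2\big]\le e^{\epsilon/2}\big(|\mathbb E[XH]|^2+\epsilon^2\,\mathbb EX^2\big). \tag{10}$$

To see this, put $L=\exp(H\cdot z-|H|^2/2)$. The left side equals $\mathbb E_z[(\mathbb E_\omega XL)^2/\mathbb E_\omega L]$, with $z$ standard Gaussian. Jensen's inequality gives $\mathbb E_\omega L\ge e^{-\epsilon/2}$. Also $\mathbb E_z(\mathbb E_\omega XL)^2=\mathbb E[XX'e^{H\cdot H'}]$, where primes denote an independent copy. Now use $|e^t-1-t|\le t^2$ for $|t|\le1$.

A Lipschitz map can be approximated uniformly by smooth maps with the same Lipschitz constant. By (7), it suffices to treat the networks of Lemma 1.

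Let $\mathcal O_l=(x,G_1,\dots,G_l)$, and define an operator $Q_l$ on $\mathcal L$ by

$$\langle X,Q_lX\rangle=\mathbb E\big[\mathbb E[X\mid\mathcal O_l]^2\big].$$

For each $a$, choose an orthonormal basis of the span of $\{U_r:r\le l,\ a(r)=a\}$. Observing $G_1,\dots,G_l$ is equivalent to observing $H+Z$ with standard Gaussian noise, where $H$ has one coordinate $\sqrt R\,T_ae$ for each $a$ and each basis element $e$.

Every $e$ is a function of $\mathcal O_{l-1}$. So Bessel's inequality gives $\sum_e\mathbb E[Xe]^2\le\langle X,Q_{l-1}X\rangle$ for each basis. Apply this to $T_aX$, and also to $\int w_a(s)\,\xi'(s)\cdot\xi(s)\,ds$ for a fixed history $\xi'$. We obtain

$$|\mathbb E[XH]|^2\le R\langle X,\Phi(Q_{l-1})X\rangle,\qquad |H|^2\le\epsilon:=C\|Q_{l-1}\|.$$

A node is labeled with probability $\delta$, independently of $(\omega,Z)$. If $\epsilon\le1$, then (10) yields

$$Q_l\preceq\delta I+e^{\epsilon/2}\big(R\,\Phi(Q_{l-1})+\epsilon^2I\big). \tag{11}$$

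Fix $R<R'<1/\kappa$. Since $\Phi(I)$ is Hilbert–Schmidt, $B=\sum_{r\ge0}(R'\Phi)^r(I)$ is bounded. It satisfies $B=I+R'\Phi(B)$.

We have $Q_0\preceq\delta I\preceq2\delta B$. If $Q_{l-1}\preceq2\delta B$, then $\epsilon=O(\delta)$. For all small $\delta$, (11) then gives

$$Q_l\preceq2\delta I+2\delta R'\Phi(B)=2\delta B .$$

This bound holds at every step, with constants independent of the network.

The limiting advantage is $\sum_k\pi_k^{-1}\mathbb E[\psi(k)(\mathbf 1\{\sigma(0)=k\}-\pi_k)]$. The centered indicators lie in $\mathcal L$, so Cauchy–Schwarz bounds it by $C\sqrt\delta$. Enlarging $C$ covers the remaining values of $\delta$.

### Above the threshold

Write $\zeta=\xi^1(0)$ and $\Lambda=R\kappa>1$. We build a linear network with features indexed by words $v$ over $\{1,\dots,m\}$.

Start with $U_\varnothing=\delta^{-1/2}\zeta\,\mathbf 1\{\text{labeled}\}$. Obtain $U_{av}$ from $U_v$ by multiplying by $M_a$ and subtracting the terms $b_{lr}U_r$ of Lemma 1. Then $U_v=X_v+Z_v$ for nonempty $v$, where

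$$X_\varnothing=\sqrt\delta\,\zeta,\qquad X_{av}=\sqrt R\,T_aX_v .$$

Consequently

$$P_d:=\sum_{|v|=d}X_v\otimes X_v=\delta(R\Phi)^d(\zeta\otimes\zeta),\qquad \|P_d\|\le\delta\Lambda^d .$$

Let $\Sigma_d$ be the Gram matrix of the $U_v$ with $|v|=d$. By Lemma 1, it is the Gram matrix of the $X_v$ plus $I_m\otimes\Sigma_{d-1}$. The first of these has norm $\|P_d\|$, so

$$\|\Sigma_d\|\le1+\delta\sum_{r\le d}\Lambda^r.$$

Choose the least even $d\ge2$ with $\delta\Lambda^d\ge1$. Then $\delta\Lambda^d\le\Lambda^2$. Put $V=\sum_{|v|=d}\mathbb E[\zeta X_v]\,U_v$. Since $d$ is even, the spectral theorem and Lemma 2 give

$$\mathbb E[\zeta V]=\langle\zeta,P_d\zeta\rangle\ge\langle\zeta,Q_*\zeta\rangle^2>0,\qquad \mathbb EV^2\le\|P_d\|\,\|\Sigma_d\|\le C.$$

Both bounds are independent of $\delta$. Clipping $V$ at a large constant therefore gives a bounded $\bar V$ with $\mathbb E[\zeta\bar V]\ge c$.

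Let $\zeta(k)$ be the value of $\zeta$ in cluster $k$. Output $\psi(k)=1/K+c'\pi_k\zeta(k)\bar V$. For a small constant $c'$ this is a probability vector, and its limiting advantage is $c'\,\mathbb E[\zeta\bar V]$. ∎

## Appendix C: Proof of Theorem 2

Drop the index $a$, and put $\theta=\sqrt R\,\mu=\sqrt{R/R_c}$. For bounded $X\in\mathcal L$, define

$$z_0(X)=n^{-1/2}(X(\omega_i))_{i\le n},\qquad z_1=Wz_0,\qquad z_{r+1}=Wz_r-z_{r-1}.$$

Apply Lemma 1 to $W$ and any finite orthonormal family of such $X$. Inductively the limiting features are orthonormal, and (8) gives coefficient $1$ to the predecessor $z_{r-1}(X)$ and $0$ to all others. Thus the vectors $\sqrt n\,z_r(X)$, $r\ge1$, converge empirically to independent standard Gaussians, independent of $\omega$.

Let $X_j$ be orthonormal eigenfunctions of $\sqrt R\,T$ with eigenvalues $\theta_j>0$. They are bounded. By (5) and the law of large numbers,

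$$\Big\|S-\sum_{j\le q}\theta_j\,z_0(X_j)z_0(X_j)^T\Big\|_F^2\to\sum_{j>q}\theta_j^2 . \tag{12}$$

Take a countable family of bounded variables with dense span in $\mathcal L$, containing the $X_j$ and the $\xi^j(0)$. Pass to a subsequence along which all the preceding limits and the norm bound in (7) hold almost surely.

Let $Mv=zv$ with $\|v\|=1$. Along a further subsequence, $z$ converges and $\langle v,z_r(X)\rangle\to\langle A_r,X\rangle$. By Bessel's inequality, $A_r\in\mathcal L$ and $\sum_r\|A_r\|^2\le1$. The eigenvalue equation and (12) give

$$zA_0=A_1+\sqrt R\,TA_0,\qquad zA_r=A_{r+1}+A_{r-1}\quad(r\ge1).$$

A nonzero square-summable solution must have

$$A_r=\vartheta^{-r}A_0,\qquad z=\vartheta+\vartheta^{-1},\qquad |\vartheta|>1,\qquad \sqrt R\,TA_0=\vartheta A_0 .$$

If $\theta\le1$ there is none. So $A_0=0$, which proves part 1.

Now let $\theta>1$. For a top eigenfunction $X$, put $y_q(X)=\sum_{r\le q}\theta^{-r}z_r(X)$. Telescoping gives

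$$(\theta+\theta^{-1}-W)\,y_q(X)=\theta z_0(X)+O(\theta^{-q}). \tag{13}$$

By (12), $Sy_q(X)=\theta z_0(X)+o(1)$. So the top eigenvalue of $M$ has limit $z\ge\theta+\theta^{-1}>2$.

By (7), $z-W$ has a bounded inverse, and $v=(z-W)^{-1}Sv+o(1)$. If $A_0=0$, then (12) gives $Sv\to0$, which is impossible. Hence $\vartheta=\theta$, $A_0$ is a top eigenfunction, and $Sv=\theta z_0(A_0)+o(1)$. Equation (13) now yields

$$v=y_q(A_0)+O(\theta^{-q})+o(1).$$

Let $q\to\infty$. Then $\|A_0\|^2=1-\theta^{-2}$, and the Gaussian part of $\sqrt n\,v$ has variance $\theta^{-2}$.

The top eigenspace of $T$ is spanned by the orthonormal variables $\mu^{-1}\int wu\,\xi^j$ with $\gamma_j=1$. Each has inner product $u(0)$ with the unit variable $\xi^j(0)$ and is orthogonal to the other modes. This proves the remaining claims. ∎

## Appendix D: Proof of Theorem 3

By (4), $R_c(w)\ge R_c(|w|)$, so assume $w\ge0$. Put $V=2w/\mu$. The maximizer satisfies

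$$-u''+u=Vu,\qquad u=\tfrac12e^{-|\cdot|}*(Vu).$$

Hence $\chi=-u'/u$ takes values in $[-1,1]$ and equals $-1$ for $s\le0$. It obeys

$$V=\chi'+(1-\chi^2).$$

Since $V$ is integrable and $\chi$ is bounded, both $1-\chi^2$ and $\chi'$ are integrable. So $\chi$ tends to $\pm1$ at $+\infty$, and the limit is $1$ because $u\in L^2$. Using $\|w\|_2=1$,

$$R_c=\frac14\int V^2=\int\chi'(1-\chi^2)+\frac14\int(\chi'-1+\chi^2)^2=\frac43+\frac14\int(\chi'-1+\chi^2)^2 . \tag{14}$$

*Part 1.* The last integral cannot vanish, since the solution of $\chi'=1-\chi^2$ with $\chi(0)=-1$ is constant. For $w\propto\operatorname{sech}^2(s-L)$, test (4) with a multiple of $\operatorname{sech}(s-L)$. We have

$$\int\operatorname{sech}^4=\tfrac12\int\big(\operatorname{sech}^2+(\operatorname{sech}')^2\big)=\tfrac43,$$

so $\liminf_{L\to\infty}\mu\ge\sqrt3/2$.

*Part 2.* Translate each curve so that $\chi(0)=0$. By (14), $\chi'-1+\chi^2\to0$ in $L^2$. Gronwall's inequality gives $\chi\to\tanh$ locally uniformly, so $V\to2\operatorname{sech}^2$ locally in $L^2$. The norms also converge, so the convergence holds in $L^2(\mathbb R)$.

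A translated nonincreasing curve vanishes to the left of some point and is nonincreasing to its right. Such functions cannot converge to $\operatorname{sech}^2$.

*Part 3.* Write $V=(z/\nu)^2e^{-2s/\nu}$ for $s\ge0$. The decaying solution is $u\propto J_\nu(ze^{-s/\nu})$. The condition $u'(0)=u(0)$ becomes

$$zJ_\nu'(z)+\nu J_\nu(z)=zJ_{\nu-1}(z)=0.$$

Positivity of $u$ and interlacing of Bessel zeros force $z=j_{\nu-1}$. Then $R_c=\frac14\int V^2=z^4/(16\nu^3)$. ∎

## Appendix E: Proof of Theorem 4

Here $\xi(s)=\pm1$, with covariance $e^{-|s-t|}$. Let $\mu$ be the constant in (4) for $|w|$, and put $R'=R/(1+\eta^2)$. Then $R'\mu^2<1$. The number $\mu$ is the norm of the kernel $\sqrt{|w(s)|}\,e^{-|s-t|}\sqrt{|w(t)|}$, so for every bounded $f$,

$$\iint|wf|(s)\,e^{-|s-t|}\,|wf|(t)\,ds\,dt\le\mu\int|w|f^2 . \tag{15}$$

### Step 1: Information bounds correlation

For any observation $\mathcal O$, let $f(s)=\mathbb E[\xi(s)\mid\mathcal O]$. We claim that

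$$\mathbb E\int|w|f^2\le2\mu\,I(\omega;\mathcal O). \tag{16}$$

Odd moments of $\xi$ vanish. For $s_1\le\dots\le s_{2r}$,

$$\mathbb E\prod_l\xi(s_l)=\prod_le^{-(s_{2l}-s_{2l-1})}.$$

This is one of the nonnegative terms in Wick's formula for a Gaussian process with the same covariance. Expanding the exponential and using (15), for deterministic $f$,

$$\log\mathbb E\exp\Big(\mu^{-1}\!\int|w|f\xi\Big)\le\frac1{2\mu}\int|w|f^2 .$$

By the variational formula for relative entropy, a posterior with mean $f$ has divergence at least $\frac1{2\mu}\int|w|f^2$ from the prior. Averaging proves (16).

### Step 2: One row is asymptotically Gaussian

Consider one entry. Let its Bernoulli variables have means $\alpha(1+\beta v_s)$, where $|v_s|\le1$. Write $\Sigma=\sqrt n\,M(i,j)$, and let $p_v$ be the density of $\Sigma+\eta Z_{ij}$. Let $\varphi_\eta$ and $\varphi$ be the centered Gaussian densities with variances $\eta^2$ and $1+\eta^2$.

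One Bernoulli variable changes $\Sigma$ by $O(\sqrt{n/D})=o(1)$. So $\Sigma$ converges to a standard Gaussian, uniformly in $v$. Differentiating in the Bernoulli means and applying the mean value theorem,

$$\sqrt n\,\partial_tp_{tv}(y)=-\sqrt D\,\beta\sum_sh\,w(s)v_s\,\mathbb E\varphi_\eta'(y-\Sigma+\epsilon_s),\qquad \sup_s|\epsilon_s|=o(1).$$

Put $\bar v=\sum_shw(s)v_s$. Then

$$\sqrt n\,\partial_t\sqrt{p_{tv}}+\sqrt R\,\bar v\,(\sqrt\varphi)'\to0$$

pointwise, uniformly in $v$ and $t\in[0,1]$.

This convergence also holds in $L^2$. Indeed, Cauchy–Schwarz bounds the square of the first term by $C\,\mathbb E\Psi(y-\Sigma)$, where $\Psi(z)=\sup_{|\epsilon|\le1}\varphi_\eta'(z+\epsilon)^2/\varphi_\eta(z)$. The function $\Psi$ is bounded and integrable, and $\Sigma$ is tight.

Let $\tau$ be the increasing map that sends $p_0$ to the standard Gaussian. Then $\tau\sqrt{p_0}\to y\sqrt{\varphi/(1+\eta^2)}$ pointwise. Both sides have norm one, so this also holds in $L^2$. Integrating over $t$ gives

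$$\sqrt{p_v}=\Big(1+\tfrac12\sqrt{R'/n}\;\bar v\,\tau\Big)\sqrt{p_0}+o(n^{-1/2})\quad\text{in }L^2 .$$

A Gaussian shift has the same expansion. So, after applying $\tau$, the entry is within squared Hellinger distance $o(1/n)$ of $N(\sqrt{R'/n}\,\bar v,1)$.

Sum these errors over the first row, and replace Riemann sums by integrals. At a total variation cost of $o(1)$ in the joint law of all histories and observations, we may replace that row by

$$y_j=a_j+Z_j,\qquad a_j=\sqrt{R'/n}\int w\,\xi_1\xi_j,\qquad j\ge2,$$

with independent standard Gaussian noise.

### Step 3: A self-consistent bound

By symmetry it suffices to bound the Bayes advantage for node $1$. The event that it is labeled contributes at most $\delta$. Otherwise, up to an event of probability $o(1)$, we may assume that all labeled nodes are among the last $2\delta n$. We may also assume $\delta<1/4$.

Let $\mathcal F_k$ consist of the entries not involving node $1$ and the entire histories of the last $k$ nodes. The quantity

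$$\mathbb E\int|w(s)|\operatorname{Var}(\xi_2(s)\mid\mathcal F_k)\,ds$$

is bounded and nonincreasing in $k$. For every $t$, its decrement at $k$ is at least

$$\mathbb E\int|w(s)|\operatorname{Cov}\big(\xi_2(s),\xi_{n-k}(t)\mid\mathcal F_k\big)^2ds.$$

Choose $k\in[2\delta n,3\delta n]$ with decrement $O(1/(\delta n))$, and write $\mathcal F=\mathcal F_k$. Exchangeability of the unrevealed nodes gives

$$\mathbb E\sum_{i,j}\operatorname{Cov}(a_i,a_j\mid\omega_1,\mathcal F)^2=o(1). \tag{17}$$

Condition on $(\omega_1,\mathcal F)$, and write $a=\bar a+d$, with $\bar a$ the conditional mean. The divergence of the law of $y$ from $N(0,I)$ equals $|\bar a|^2/2$ plus its divergence from $N(\bar a,I)$. The latter is at most the $\chi^2$ divergence

$$\mathbb E\,e^{d\cdot d'}-1\le C\,\mathbb E(d\cdot d')^2,$$

where $d'$ is an independent copy and we used $|d|\le C$. By (17), its mean is $o(1)$.

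Put $\iota=I(\omega_1;y,\mathcal F)$ and $q=\mathbb E\int|w|\,\mathbb E[\xi_2\mid\mathcal F]^2$. The history $\omega_1$ is independent of $\mathcal F$ and of the other histories. Using (15),

$$\iota\le\tfrac12\mathbb E|\bar a|^2+o(1)\le\tfrac12R'\mu\big(q+3\delta\|w\|_1\big)+o(1).$$

Revealing the true first row can only increase $q$, and it makes nodes $1$ and $2$ exchangeable. By Step 2 and (16), we therefore have $q\le2\mu\iota+o(1)$. Hence

$$(1-R'\mu^2)\,\iota\le C\delta+o(1).$$

Pinsker's inequality completes the proof. ∎

## Appendix F: Proof of Corollary 1

Here $w=\sqrt{2\lambda}\,e^{-\lambda s}$. The normalization in (4) gives $0<u\le1$ and $|u(s)-u(t)|\le\sqrt{2|s-t|}$. Testing with $e^{-|s|}$ shows that $\mu\sim\|w\|_1$. Hence $R/R_c\sim2R/\lambda$, and $u\to1$ uniformly on $[0,B/\lambda]$ for each fixed $B$. Uniformly over histories,

$$X=\int\lambda e^{-\lambda s}\xi(s)\,ds+o(1).$$

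By Theorem 2, $\mathcal E=\mathbb P\big(\sqrt{R/R_c-1}\;\xi(0)X+Z<0\big)$. Switches occur at rate $1/2$. Split according to their number in $[0,B/\lambda]$.

- With no switch, $\xi(0)X=1+O(e^{-B})+o(1)$. This contributes $\exp\big(-(1+O(e^{-B})+o(1))R/\lambda\big)$.
- With one switch, at age $s$, we have $\xi(0)X=1-2e^{-\lambda s}+O(e^{-B})+o(1)$. This contributes $(\log2+O(e^{-B})+o(1))/(2\lambda)$.
- Two or more switches have probability $O(B^2/\lambda^2)$.

Let $B\to\infty$ slowly to obtain the formula. For $\lambda=cR/\log R$, the exponential term is negligible when $c<1$ and dominant when $c>1$. This gives the optimum. ∎

## Appendix G: Proof of Theorem 5

All frequency integrals include the factor $1/(2\pi)$. Let $x$ and $y$ be the frequencies dual to $s-t$ and $(s+t)/2$. Then

$$\mathcal N(F)=\iint\frac{|\hat F(x,y)|^2}{\Gamma_y(x)}\,dx\,dy,\qquad \Gamma_y(x)=\frac{4}{\big(1+(\frac y2+x)^2\big)\big(1+(\frac y2-x)^2\big)} .$$

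We use three facts.

- $\int\Gamma_y(x)\,dx=(1+y^2/4)^{-1}$, because this integral is the Fourier transform of $e^{-2|s|}$.
- $|\log(\Gamma_y/\Gamma_0)|\le|y|$.
- $\Gamma_0$ is the transform of $g(s)=(1+|s|)e^{-|s|}$, and $0\le\widehat{g^2}=\Gamma_0*\Gamma_0\le C(1+x^2)^{-2}$.

### Lower bound

Let $F\succeq0$ attain (3), with $\mathcal N(F)=1$. Put $f(s)=F(s,s)$ and $N(s,t)=F(s,t)^2$. Since $\hat f(y)=\int\hat F\,dx$, we can write

$$\hat F=\hat f(y)(1+y^2/4)\,\Gamma_y(x)+\hat F^\perp,\qquad \int\hat F^\perp dx=0 .$$

The two terms are orthogonal for $\mathcal N$, so

$$1=\|f\|_2^2+\tfrac14\|f'\|_2^2+\mathcal N(F^\perp).$$

By Schur's product theorem, $N$ is a positive operator. Its trace is $\|f\|_2^2$, and $\kappa=\operatorname{tr}(\Pi N)$. Therefore

$$\epsilon:=1-\kappa=\tfrac14\|f'\|_2^2+\mathcal N(F^\perp)+\operatorname{tr}\big((I-\Pi)N\big). \tag{18}$$

All three terms are nonnegative. The first is positive, since $f$ is a nonzero element of $L^2$. We must show that $m\ge c\,\epsilon^{-5/6}$, and we may assume that $\epsilon$ is small.

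*The shape of $F$.* Let $f_0$ be the part of $f$ with frequencies $|y|\le1$. Put

$$F_0(s,t)=f_0\big(\tfrac{s+t}2\big)\,g(s-t),\qquad V=F-F_0 .$$

For $|y|\le1$ we have $(1+y^2/4)\Gamma_y=(1+O(|y|))\Gamma_0$. For $|y|>1$ we have $1+y^2/4\le\frac54y^2$. So (18) gives

$$\mathcal N(V)\le C\epsilon,\qquad \tfrac12\le\|f_0\|_2^2\le1 .$$

Moreover, for $j=0,1,2$,

$$\|f_0^{(j)}\|_\infty^2\le\|f_0^{(j)}\|_2\|f_0^{(j+1)}\|_2\le2\sqrt\epsilon. \tag{19}$$

Let $P$ be the projection of $L^2(\mathbb R)$ onto frequencies of modulus at least $\Omega\ge4$. We will show that $PNP$ has a large trace and a small Hilbert–Schmidt norm.

*The trace.* The function $\hat N=\hat F*\hat F$ is continuous, and

$$\operatorname{tr}(PNP)=\int dy\iint_{|x-x'|\ge\Omega}\hat F(x,y)\,\overline{\hat F(x',y)}\,dx\,dx' .$$

Substitute $\hat F=\hat f_0(y)\Gamma_0(x)+\hat V$. The term without $V$ is at least $c\Omega^{-3}$, as one sees by restricting to $|x'|\le1$ and $|x|\ge\Omega+1$.

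For the cross terms, let $\tau(x)=\int_{|x-x'|\ge\Omega}\Gamma_0(x')\,dx'$. It is at most $1$ everywhere, and at most $C\Omega^{-3}$ for $|x|\le\Omega/2$. Thus $\int\tau^2\Gamma_0\le C\Omega^{-3}$. By Cauchy–Schwarz, the cross terms have modulus at most $C\Omega^{-3/2}\sqrt\epsilon$.

The last term has modulus at most $\int\big(\int|\hat V|\,dx\big)^2dy\le\mathcal N(V)$. Altogether,

$$\operatorname{tr}(PNP)\ge c\Omega^{-3}-C\Omega^{-3/2}\sqrt\epsilon-C\epsilon .$$

Choose $\Omega=(C_0\epsilon)^{-1/3}$, with $C_0$ a large absolute constant. Then

$$\operatorname{tr}(PNP)\ge2\epsilon . \tag{20}$$

*The Hilbert–Schmidt norm.* In this paragraph, products of $F_0$ and $V$ are pointwise. The transform of $F_0^2$ is $\widehat{f_0^2}(y)\,\widehat{g^2}(x)$, which is supported on $|y|\le2$. By (19),

$$\|PF_0^2P\|_{HS}\le C\Omega^{-7/2}\|f_0^2\|_2\le C\Omega^{-7/2}\epsilon^{1/4}.$$

For any kernel $H$, the Fourier formula for $\mathcal N$ gives $\|PHP\|_{HS}\le2\Omega^{-2}\mathcal N(H)^{1/2}$. The product rule and (19) give $\mathcal N(F_0V)\le C\epsilon^{3/2}$.

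We also have $\mathcal N(V^2)\le4\mathcal N(V)^2$. Indeed, a product of two functions in a reproducing kernel space lies in the space of the squared kernel, with norm at most the product of their norms (Aronszajn 1950). Here $\mathcal N$ is the squared norm for the tensor square of $e^{-|s-t|}$, and $e^{-2|s-t|}\preceq2e^{-|s-t|}$.

Since $N=F_0^2+2F_0V+V^2$, we conclude that

$$\|PNP\|_{HS}\le C\big(\Omega^{-7/2}\epsilon^{1/4}+\Omega^{-2}\epsilon^{3/4}\big)\le C\epsilon^{17/12}. \tag{21}$$

*The rank.* By (18), the eigenvalues of $N$ after the first $m$ sum to at most $\epsilon$. The same holds for its compression $PNP$. By (20), the first $m$ eigenvalues of $PNP$ sum to at least $\epsilon$. Cauchy–Schwarz and (21) give

$$\epsilon\le C\sqrt m\,\epsilon^{17/12}.$$

Hence $R_c-1\ge\epsilon\ge c\,m^{-6/5}$.

### Upper bound

Since $R_m\le4/3$, we may assume that $m$ is large. Let $L=m^{3/5}$ and $\Omega=m^{2/5}$. Take as curves the sines and cosines on $[0,L]$ whose frequencies lie in $(2\pi/L)\mathbb Z$ and have modulus at most $\Omega$. There are at most $m$ of them.

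Fix a nonzero smooth function $\phi_0$ supported in $(0,1)$. Put

$$\phi(s)=\phi_0(s/L),\qquad F(s,t)=\phi(s)\,g(s-t)\,\phi(t)\succeq0 .$$

To compute $\mathcal N(F)$, expand $\phi(t)$ and $\phi'(t)$ around $s$. The leading term is $\int\phi^4$, because $\frac14\int(g^2+2g'^2+g''^2)=1$. The first-order terms are multiples of $\int\phi^3\phi'=0$. Since $g,g',g''$ decay exponentially, the remainder is $O(L\cdot L^{-2})$. Thus

$$\mathcal N(F)=\int\phi^4+O(1/L).$$

Let $v_x(s)=\phi(s)^2e^{ixs}$. The kernel $N=F^2$ has trace $\int\phi^4\asymp L$, and

$$N(s,t)=\int\widehat{g^2}(x)\,v_x(s)\overline{v_x(t)}\,dx .$$

Two integrations by parts bound the orthonormal Fourier coefficient of $v_x$ at frequency $\nu$ by $C\sqrt L\,(L|\nu-x|)^{-2}$. So

$$\|(I-\Pi)v_x\|_2^2\le CL(L\Omega)^{-3}\qquad\text{for }|x|\le\Omega/2.$$

The remaining values of $x$ have total weight $O(\Omega^{-3})$ and satisfy $\|v_x\|_2^2=O(L)$. Hence $\operatorname{tr}((I-\Pi)N)\le CL\Omega^{-3}$, and

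$$\kappa(\Pi)\ge1-C\big(L^{-2}+\Omega^{-3}\big)\ge1-Cm^{-6/5}.\qquad∎$$
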